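\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\Keys}{\mathit{Keys}}
\newcommand{\sortUV}{\textsf{sort}$(U,V)$}
\newcommand{\sortUVP}{\textsf{sort}$(U,V,P)$}
\newcommand{\keysort}{\textsf{keysorting}$(U,V,\Keys,P)$}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large\bf A short proof of the NP-hardness\\[1mm] of sortedness constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\rule{\textwidth}{0.5mm}

\noindent{\bf Abstract}

The constraint \sortUV{} states that the list $V$ is obtained by sorting the list $U$. Rusu (2015) proved that, over finite integer domains that need not be intervals, it is NP-complete to decide whether this constraint has a support, even if the variables in $U$ have pairwise disjoint domains. She obtained the same result for \sortUVP{} and for the stable version \keysort. We give a short proof of her theorem, by a direct reduction from {\sc SAT} that spends four integers on each boolean variable. Disjointness then comes from breaking ties by index. The proof also extends to disjoint domains in $U$ the NP-completeness of testing whether a given bound of a variable has a support.

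\noindent\rule{\textwidth}{0.5mm}

\section{Introduction}

Sortedness constraints let a constraint program refer to the sorted version of a list whose entries are not yet known. The basic one is \sortUV{} \cite{older}. The constraint \sortUVP{} \cite{zhou} makes the sorting permutation explicit, and \keysort{} \cite{sicstus} sorts tuples in a stable way. When all domains are intervals, efficient propagation algorithms exist for \sortUV{} \cite{guernalec,mehlhorn}.

For arbitrary finite domains, Rusu \cite{rusu} showed that the existence of a support is NP-complete for all three constraints, even with pairwise disjoint domains in $U$. Her proof, the only one we know of, reduces a balanced form of {\sc Not-All-Equal 3SAT} to a perfect matching problem with order conditions. It assembles a graph from four kinds of components, realises this graph by intersections of domains, and completes the matching with Hall's theorem. A closely related problem was shown NP-complete by Uzna\'nski \cite{uznanski}: find a permutation that takes a permitted value at each position and increases on a given prefix. His reduction uses a gadget for each occurrence of a variable, and a further gadget for each pair of occurrences of the same variable.

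In this paper we prove Rusu's theorem using only the NP-completeness of {\sc SAT}. The literals $x_j$ and $\overline{x_j}$ are coded by two integers, and the domains in $V$ allow the larger code to appear only before the smaller one. A sorted list therefore cannot contain both. This one observation keeps all the occurrences of $x_j$ consistent, so that neither a graph nor a gadget per occurrence is needed.

Several ingredients come from earlier work. Excluding two choices because they would be out of order is also the mechanism of \cite[Claim 2]{rusu}. Runs of two-valued positions tied by monotonicity, and unconstrained positions that absorb the unused values, appear in \cite{uznanski}. Viewing a clause as a variable that picks one of its literals is classical, see for instance \cite{knuth}. Finally, breaking ties by index is the usual way to make a sort stable. Here it gives a uniform version of the splitting of shared intervals in \cite[Claim 6]{rusu}.

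Section~\ref{sect:defs} contains the definitions. The construction is described in Section~\ref{sect:constr} and proved correct in Section~\ref{sect:correct}. In Section~\ref{sect:hard} we make the domains disjoint and derive the hardness results. We conclude in Section~\ref{sect:concl}.

\section{Constraints, supports and consistency}\label{sect:defs}

Each variable $w$ has a domain $\Dom(w)$, a non-empty finite set of integers given by the list of its elements. We write $[l..r]$ for $\{d\in\mathbb{Z}\mid l\le d\le r\}$. A {\em support} of a constraint gives each of its variables a value from its domain, in such a way that the constraint holds.

The domains are {\em domain consistent} if every value of every variable is used by some support. They are {\em bounds$(\mathbb{D})$ consistent} if the smallest and the largest value of every variable are each used by some support \cite{choi}. To {\em enforce} one of these properties is to delete values used by no support, until the property holds or a domain becomes empty.

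Let $U=(u_1,\ldots,u_n)$, $V=(v_1,\ldots,v_n)$ and $P=(P_1,\ldots,P_n)$ be lists of variables.

\begin{itemize}
\item \sortUV{} holds if $V$ is a rearrangement of $U$ and $v_1\le\cdots\le v_n$.

\item \sortUVP{} holds if $P$ is a permutation of $[1..n]$, $v_{P_i}=u_i$ for all $i$, and $v_1\le\cdots\le v_n$.

\item In \keysort, the entries of $U$ and $V$ are $h$-tuples of variables, and the domain of a tuple is the product of the domains of its components. The first $\Keys$ components, where $1\le \Keys\le h$, form the {\em key}. The constraint holds if $P$ is a permutation of $[1..n]$, $v_{P_i}=u_i$ for all $i$, the keys in $V$ are in non-decreasing lexicographic order, and $P_i<P_s$ whenever $i<s$ and $u_i,u_s$ have equal keys ({\em stability}).
\end{itemize}

\section{From {\sc SAT} to sortedness}\label{sect:constr}

Let $H=H_1\wedge\cdots\wedge H_k$ be an instance of the NP-complete problem {\sc SAT} \cite{cook}, with $k\ge 1$ non-empty clauses over the boolean variables $x_1,\ldots,x_p$. We reserve the integers $4j,\ldots,4j+3$ for $x_j$, and take the middle two as the {\em codes} of its literals:
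\[
c(x_j)=4j+1,\qquad c(\overline{x_j})=4j+2 .
\]
The lists $U$ and $V$ have $n=2kp$ variables each.

\begin{itemize}
\item The list $V$ is the concatenation of $2p$ {\em groups} $A_1,B_1,\ldots,A_p,B_p$, in this order, of $k$ variables each. The variables of $A_j$ have domain $\{4j,\,4j+2\}$, and those of $B_j$ have domain $\{4j+1,\,4j+3\}$.

\item For $i\le k$, the domain of $u_i$ is the set of codes of the literals of $H_i$. For $i>k$, it is the whole range $[4..4p+3]$.
\end{itemize}

\noindent This instance is built in polynomial time.

\medskip
{\bf Example.} For $H=(x_1\vee x_2)\wedge(\overline{x_1}\vee\overline{x_2})$ we have $\Dom(u_1)=\{5,9\}$, $\Dom(u_2)=\{6,10\}$, and $u_3,\ldots,u_8$ range over $[4..11]$. The domains in $V$ are
\[
\underbrace{\{4,6\},\{4,6\}}_{A_1},\ \underbrace{\{5,7\},\{5,7\}}_{B_1},\
\underbrace{\{8,10\},\{8,10\}}_{A_2},\ \underbrace{\{9,11\},\{9,11\}}_{B_2}.
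\]
Setting $x_1$ true and $x_2$ false gives the support $U=(5,10,4,4,5,10,11,11)$, $V=(4,4,5,5,10,10,11,11)$. No support has $u_1=5$ and $u_2=6$, since $6$ would precede $5$ in $V$.

\section{The construction is correct}\label{sect:correct}

\begin{claim}\label{claim:main}
The formula $H$ is satisfiable if and only if \sortUV{} has a support.
\end{claim}

\begin{proof}
For the {\em Only if} part, fix a truth assignment satisfying $H$. If $x_j$ is true, give the value $4j$ to all of $A_j$ and $4j+1$ to all of $B_j$. If $x_j$ is false, give $4j+2$ to all of $A_j$ and $4j+3$ to all of $B_j$. Then $V$ is non-decreasing and contains $k$ copies of the code of each true literal. For each $i\le k$, choose a true literal of $H_i$ and let $u_i$ take the $i$-th copy of its code. This uses $k$ distinct entries of $V$. Give the other $n-k$ entries to $u_{k+1},\ldots,u_n$, whose domains allow them. Now $V$ is a rearrangement of $U$, so we have a support.

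For the {\em If} part, fix a support. For each $i\le k$, the value of $u_i$ is the code of a literal $\ell_i$ of $H_i$, and this code occurs in $V$. The code $4j+2$ of $\overline{x_j}$ can occur only in $A_j$, and the smaller code $4j+1$ of $x_j$ only in the later group $B_j$. As $V$ is non-decreasing, they do not both occur. Hence no two of $\ell_1,\ldots,\ell_k$ are opposite, and making them all true satisfies $H$.
\end{proof}

\section{Hardness of the three constraints}\label{sect:hard}

The domains in $U$ can be made disjoint in any instance, as follows.

\begin{claim}\label{claim:disjoint}
Given an instance $U,V$ with lists of length $n$, let $f(y)=\lfloor y/n\rfloor$ and define $U',V'$ by
\begin{align*}
\Dom(u'_i)&=\{nd+i-1\mid d\in\Dom(u_i)\},\\
\Dom(v'_i)&=\{y\in\mathbb{Z}\mid f(y)\in\Dom(v_i)\}.
\end{align*}
Then the domains in $U'$ are pairwise disjoint, and \textsf{sort}$(U',V')$ has a support if and only if \sortUV{} has one.
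\end{claim}

\begin{proof}
The values of $u'_i$ are congruent to $i-1$ modulo $n$, which gives disjointness. Since $f$ maps $\Dom(u'_i)$ bijectively onto $\Dom(u_i)$, the equations $u_i=f(u'_i)$ put the assignments of $U'$ in bijection with those of $U$. As $f$ is non-decreasing, if $U'$ sorts to $(y_1,\ldots,y_n)$ then $U$ sorts to $(f(y_1),\ldots,f(y_n))$. By definition, the first list lies in the domains of $V'$ exactly when the second lies in the domains of $V$.
\end{proof}

\begin{thm}[Rusu \cite{rusu}]\label{thm:main}
For each of \sortUV, \sortUVP{} and \keysort, deciding whether a support exists is NP-complete, even when the domains in $U$ are pairwise disjoint. For \textsf{keysorting}, this holds for all fixed $h$ and $\Keys$ with $1\le\Keys\le h$.
\end{thm}

\begin{proof}
A support can be checked in polynomial time, so the three problems are in NP. The transformation of Claim~\ref{claim:disjoint} is polynomial, so Claims~\ref{claim:main} and~\ref{claim:disjoint} prove the hardness of \sortUV{} with pairwise disjoint domains in $U$.

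Take such an instance and give each $P_i$ the domain $[1..n]$. Every support of \sortUV{} extends to a support of \sortUVP, and every support of the latter restricts to one of the former. For \textsf{keysorting}, also pad each entry of $U$ and $V$ with $h-1$ further components of domain $\{0\}$. Keys then compare as their first components do. No two keys in $U$ can be equal, so stability is automatic, and the supports are those of \sortUVP{} up to the padding.
\end{proof}

\begin{cor}
Unless $\mathrm{P}=\mathrm{NP}$, neither domain consistency nor bounds$(\mathbb{D})$ consistency can be enforced in polynomial time for any of the three constraints, even when the domains in $U$ are pairwise disjoint.
\end{cor}

\begin{proof}
If a support exists, its values are never deleted. If none exists, non-empty domains cannot have either property. So enforcing either one empties a domain exactly when there is no support, and Theorem~\ref{thm:main} applies.
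\end{proof}

The test behind bounds$(\mathbb{D})$ consistency is shown NP-complete in \cite[Theorem 2]{rusu}, where it is noted that the proof does not cover disjoint domains. One more pair of variables covers this case too.

\begin{thm}\label{thm:bounds}
For each of the three constraints, it is NP-complete to decide whether some support gives a specified variable its smallest (or its largest) value, even when the domains in $U$ are pairwise disjoint.
\end{thm}

\begin{proof}
Membership in NP is as before. Take an instance of \sortUV{} with pairwise disjoint domains in $U$, and an integer $N$ larger than all its values. Append $u_{n+1}$ to $U$ and $v_{n+1}$ to $V$, both with domain $\{N\}$. The domains in $U$ remain disjoint, and the new supports are exactly the old ones extended by $u_{n+1}=v_{n+1}=N$. Thus $N$, which is both bounds of $u_{n+1}$, is used by a support if and only if the original instance has a support. This is NP-hard to decide by Theorem~\ref{thm:main}. We pass to the other two constraints as in the proof of that theorem.
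\end{proof}

\section{Conclusion}\label{sect:concl}

The hardness of the three sortedness constraints follows from two elementary facts: a sorted list cannot contain two values that are forced into the wrong order, and sorting commutes with non-decreasing maps. Our reduction relies on holes in the domains. It therefore leaves untouched the question, raised in \cite{rusu}, of the weaker forms of bounds consistency for \sortUVP{} and \keysort, in which each domain is relaxed to an interval.

\end{document}
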